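# A PATH ANALYSIS RULE FOR UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a positive definite correlation matrix is Markov over a finite undirected graph. We express each of its entries as a sum, over walks, of products of the ordinary correlations on the edges. The multiplicity of a walk is a signed count of its sets of non-crossing chords. The sum converges absolutely if the matrix of absolute edge correlations has spectral radius at most 1/2, and no larger constant serves for all graphs. Without this restriction it is still summable to the right value by Mittag-Leffler's method. The multiplicities are 0 or ±1 when the graph is decomposable, and some grow exponentially when it is not. The rule is applied to Gaussian recursive causal models and to covariance selection.

*Mathematics subject classification*: 62 H 22, 15 A 83, 05 A 15.
*Keywords and phrases*: path analysis, covariance selection, decomposable graphs, non-crossing chords.

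## Introduction

The rules of Wright (1921, 1934) allow a correlation to be read from a diagram: one traces the admissible paths between two variables, multiplies the numbers on their edges, and adds. Kiiveri, Speed and Carlin (1984) proved such a rule for their recursive causal graphs, in which the exogenous variables form a Markov field over an undirected graph. Their rule makes no use of that undirected graph, for it passes from any exogenous vertex to any other in one step, whether or not an edge is there. They remark that for a decomposable graph the step can be broken into products of covariances carried by edges. They leave this refinement unstated, and offer none for other graphs.

The edge correlations of a Gaussian Markov field do determine all its other correlations (Dempster (1972)). On a tree one multiplies along the connecting path, and on a decomposable graph there is a rational formula, see Lauritzen (1996). For every other graph the determining equations have degree greater than one (Sturmfels and Uhler (2010)), and in practice they are solved by iteration (Speed and Kiiveri (1986)). Path expansions for general graphs have been given by Jones and West (2005), Malioutov *et al.* (2006), Sullivant *et al.* (2010) and Giscard *et al.* (2016). All of these use the entries of the *inverse* covariance matrix, which are just what is unknown here. Is there a rule, valid on every graph, which uses only the correlations on the edges?

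We show that there is one, if walks are counted with integer multiplicities and the sum is suitably interpreted when the correlations are strong. The multiplicities have a forerunner in the theory of liquids. The approximation of Percus and Yevick (1958) for hard spheres prescribes one function inside a core and makes a convolution inverse vanish outside it, and Stell (1963) expanded the solution in polygons with non-crossing diagonals. Our Lemma 1 is the counterpart of that expansion for a graph. Its use for correlation matrices, the sharp convergence theorem and the dependence on chordless cycles appear to be new.

Section 2 contains the rule. We prove that it converges absolutely when the absolute edge correlations have spectral radius at most 1/2, that this constant is best possible, and that a summation method extends it to every positive definite Markov correlation matrix. In Section 3 we find the multiplicities explicitly for decomposable graphs, show that they are unbounded for all other graphs, and improve the constant 1/2 when all chordless cycles of length at least four are long. Section 4 returns to causal graphs and then treats covariance selection. There, for weak correlations, we obtain error bounds which do not depend on the number of variables, extending results of Fattahi and Sojoudi (2019). Only second moments are involved, and no rule for log-linear models is claimed.

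## 2. General results

2.1. *Markov correlation matrices.* Let $\mathfrak G=(V,E)$ be a finite undirected graph. Two vertices are *linked* if they are equal or adjacent. For a matrix $Y$ indexed by $V$, we write $\pi Y$ for the result of replacing its entries at unlinked pairs by zeros, and $\|Y\|$ for its largest absolute row sum.

A positive definite matrix $\Sigma=(\sigma_{gh})$ is *Markov* over $\mathfrak G$ if $K=\Sigma^{-1}=(k_{gh})$ vanishes at all unlinked pairs. We use the following result of Dempster (1972), see also Grone *et al.* (1984).

(D) *For each positive definite $S$ there is exactly one Markov $\Sigma$ with $\pi\Sigma=\pi S$.*

When $\Sigma$ has unit diagonal we put $R=(\rho_{gh})=\pi\Sigma-I$. Thus $R$ holds the edge correlations and is zero elsewhere. The spectral radius of $|R|=(|\rho_{gh}|)$ is denoted by $\lambda$, so that $\lambda\leqslant\|R\|$.

2.2. *Walks and chords.* A *walk* of length $|w|=n$ is a sequence $w=(w_0,\dots,w_n)$ in which consecutive vertices are linked. We write $w[a,b]$ for $(w_a,\dots,w_b)$, and $Y^w$ for the product of the entries of $Y$ at the pairs $(w_{a-1},w_a)$. The product $R^w$ is written $\rho^w$; it vanishes if $w$ ever pauses at a vertex. For a function $\varphi$ on walks, $W_\varphi(Y)$ denotes the matrix with $(g,h)$ entry $\sum_{w:g\to h}\varphi(w)Y^w$.

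A *chord* of $w$ is a pair of positions $(a,b)$ such that $b\geqslant a+2$ and $w_a,w_b$ are linked. Chords $(a,b)$ and $(c,d)$ *cross* if $a<c<b<d$ or $c<a<d<b$. The *multiplicity* of $w$ is

$$\mu(w)=\sum_F(-1)^{|F|},$$

where $F$ runs over all sets of pairwise non-crossing chords, including the empty set. A walk without chords has multiplicity 1.

We need a companion $\kappa$ of $\mu$. Put $\kappa(w)=1$ if $n=0$ and $\kappa(w)=-1$ if $n=1$. If $n\geqslant2$ and the ends of $w$ are linked, let $\kappa(w)$ be the same sum as $\mu(w)$, restricted to those $F$ which do not contain $(0,n)$. In all other cases put $\kappa(w)=0$. Both functions are unchanged when a walk is reversed.

Finally, $H_w$ is the graph on the positions $0,\dots,n$ in which distinct $a$ and $b$ are adjacent when $w_a,w_b$ are linked. The walk $(0,1,\dots,n)$ in $H_w$ has the same chords as $w$, and so the same $\mu$ and $\kappa$.

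EXAMPLE 1. Let $\mathfrak G$ be the cycle $1-2-3-4-1$. The walk $(1,2,1,4,3)$ has chords $(0,2)$, $(0,3)$ and $(1,4)$, of which only the first two can occur together. Its multiplicity is $1-3+1=-1$. The walk $(1,2,1,2,3)$ has the further chord $(1,3)$, and multiplicity $1-4+3=0$.

LEMMA 1. *Let $w$ have length $n$.*

(i) *If $n\geqslant2$, then $\mu(w)=0$ when the ends of $w$ are linked, and $\kappa(w)=0$ when they are not.*

(ii) *If $n\geqslant1$, then*

$$\sum_{b=0}^n\kappa(w[0,b])\,\mu(w[b,n])=0=\sum_{b=0}^n\mu(w[0,b])\,\kappa(w[b,n]).\tag{1}$$

PROOF. If $(0,n)$ is a chord it crosses no other, so inserting or deleting it pairs off the terms of $\mu(w)$. The rest of (i) is part of the definition.

For (ii), classify the sets $F$ by their longest chord from position 0. Those with no such chord contribute $\mu(w[1,n])=-\kappa(w[0,1])\mu(w[1,n])$ to $\mu(w)$. If the longest is $(0,b)$, every other member of $F$ lies within $[0,b]$ or within $[b,n]$, and the two parts can be chosen independently. These sets contribute $-\kappa(w[0,b])\mu(w[b,n])$. Adding gives the first equation, and reversing $w$ gives the second.

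Multiplying (1) by $Y^w$ and summing, we see that

$$W_\kappa(Y)\,W_\mu(Y)=I\tag{2}$$

whenever both factors converge absolutely.

The number of sets $F$ can be far larger than $2^n$, so convergence depends on cancellation. Our next lemma captures it by using the fact that $\mu$ and $\kappa$ are never both non-zero on a walk of length at least two.

LEMMA 2. *Let $\Theta$ be a non-negative matrix, not necessarily symmetric, with $\|\Theta\|\leqslant r\leqslant\frac12$. Then for each vertex $g$*

$$\sum_{w_0=g,\ |w|\geqslant1}|\mu(w)|\,\Theta^w\leqslant\frac r{1-r},$$

*and the same holds for $\kappa$. Moreover $|\mu(w)|$ and $|\kappa(w)|$ are at most $2^{|w|-1}$ when $|w|\geqslant1$.*

PROOF. Put $s=r/(1-r)$, so that $s\leqslant1$ and $r+rs=s$. Let $A_N(g)$ and $B_N(g)$ be the sums of $|\mu(w)|\Theta^w$ and $|\kappa(w)|\Theta^w$ over the walks from $g$ with $2\leqslant|w|\leqslant N$. Walks of length one contribute at most $r$, so it is enough to show that $A_N(g),B_N(g)\leqslant rs$ for all $g$ and $N$. This is trivial for $N=1$; assume it for $N-1$.

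For $n=|w|\geqslant2$, Lemma 1 gives

$$|\mu(w)|+|\kappa(w)|=|\mu(w)+\kappa(w)|\leqslant\sum_{b=1}^{n-1}|\kappa(w[0,b])|\,|\mu(w[b,n])|.$$

Multiply by $\Theta^w$ and sum, first over the second piece of the walk and then over the first. We get

$$A_N(g)+B_N(g)\leqslant\{r+B_{N-1}(g)\}(r+rs)\leqslant rs+B_N(g),$$

whence $A_N(g)\leqslant rs$. The second equation in (1) gives $B_N(g)\leqslant rs$ in the same way.

The last assertion is clear for $n=1$. For $n\geqslant2$, apply the bound $rs$ in the graph $H_w$, with $\theta_{a,a+1}=\frac12$ and all other entries zero. It shows that $2^{-n}|\mu(w)|$ and $2^{-n}|\kappa(w)|$ are at most $\frac12$.

2.3. *The main theorem.* We can now state the rule, together with a similar one for the inverse matrix.

THEOREM. *Let $\Sigma$ be a positive definite correlation matrix which is Markov over $\mathfrak G$.*

(1) *If $\lambda\leqslant\frac12$, then for all $g,h\in V$*

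$$\text{(PR)}\qquad\sigma_{gh}=\sum_{w:g\to h}\mu(w)\rho^w,\qquad k_{gh}=\sum_{w:g\to h}\kappa(w)\rho^w,$$

*and both series converge absolutely.*

(2) *Whatever the value of $\lambda$,*

$$\sigma_{gh}=\lim_{\varepsilon\downarrow0}\sum_{w:g\to h}\frac{\mu(w)\rho^w}{\Gamma(1+\varepsilon|w|)},$$

*the series converging absolutely for each $\varepsilon>0$. The same holds for $k_{gh}$ with $\kappa$ in place of $\mu$.*

(3) *The constant in* (1) *is best possible. Each number in $(\frac12,1)$ is the value of $\lambda$ for some $\mathfrak G$ and $\Sigma$ for which the series for some $\sigma_{gh}$ diverges, even when terms of equal length are added first.*

EXAMPLE 1 (continued). Two walks of length two lead from 1 to 3. Of the eight of length four which do not pause, four have multiplicity $-1$ and four have multiplicity 0. Hence

$$\sigma_{13}=\rho_{12}\rho_{23}(1-\rho_{14}^2-\rho_{34}^2)+\rho_{14}\rho_{34}(1-\rho_{12}^2-\rho_{23}^2)+\text{terms of degree at least six}.$$

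REMARK. No other multiplicity depending only on the length and chords of a walk would serve for all graphs. For the walk $(0,\dots,n)$ in $H_w$ is the only one from 0 to $n$ which produces its monomial, and so its multiplicity has to be the corresponding Taylor coefficient of $\sigma_{0n}$.

PROOF. (1) We first show that *whenever* both series in (PR) converge absolutely for all $g,h$, their sums are $\Sigma$ and $K$. For $0\leqslant t\leqslant1$ the matrix $S(t)=W_\mu(tR)$ is symmetric and continuous in $t$, and by equation (2) it has inverse $W_\kappa(tR)$. Since $S(0)=I$ and $S(t)$ is never singular, $S(t)$ is positive definite. By Lemma 1(i), $\pi S(t)=I+tR$ and the inverse vanishes at unlinked pairs. So $S(1)=\Sigma$ by (D).

Now $|R|$ is symmetric and non-negative, so the Perron–Frobenius theorem, applied to its irreducible blocks, gives a positive vector $v$ with $|R|v\leqslant\lambda v$. Put $\theta_{gh}=|\rho_{gh}|v_h/v_g$. Then $\|\Theta\|\leqslant\lambda$, and $\Theta^w=|\rho^w|v_h/v_g$ for a walk from $g$ to $h$. Absolute convergence follows from Lemma 2.

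(2) Let $\mathcal L$ be the space of symmetric matrices vanishing at unlinked pairs, and consider the analytic map $L\mapsto\pi(L^{-1})$ on its positive definite members. By (D) this map is injective, and its image contains $I+tR=\pi\{(1-t)I+t\Sigma\}$ for $0\leqslant t\leqslant1$. Its derivative sends $H\in\mathcal L$ to $-\pi(L^{-1}HL^{-1})$. This derivative is non-singular, because for $H\neq0$

$$\operatorname{tr}\{H\,\pi(L^{-1}HL^{-1})\}=\operatorname{tr}(HL^{-1}HL^{-1})>0.$$

By the inverse function theorem, the Markov matrix $\Sigma(t)$ with $\pi\Sigma(t)=I+tR$ is real analytic near $[0,1]$, as is its inverse. Both therefore extend holomorphically to a convex complex neighbourhood of $[0,1]$. By part (1) their Taylor series at 0 are the series (PR) for $tR$, grouped by length.

Mittag-Leffler's theorem (Hardy (1949), Sections 4.11 and 8.10) states that if $f$ is holomorphic on a convex open set containing 0 and 1, with Taylor coefficients $c_n$ at 0, then $\sum c_n/\Gamma(1+\varepsilon n)\to f(1)$ as $\varepsilon\downarrow0$. This gives the limits. By Lemma 2 the walks of length $n$ contribute at most $(2\|R\|)^n/\Gamma(1+\varepsilon n)$ in absolute value, which gives absolute convergence.

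(3) Take the complete bipartite graph with $d\geqslant2$ vertices on each side, and give every edge the correlation $\rho\in(0,1/d)$. Then $\lambda=d\rho$ and $I+R$ is positive definite, so (D) supplies $\Sigma$. By uniqueness $\Sigma$ is invariant under the automorphisms of the graph. Hence all pairs on the same side have a common correlation $x$, and $K$ is a linear combination of $I$ and the adjacency matrix.

Put $y=1+(d-1)x$. On the vectors which are constant on each side, $\Sigma$ has eigenvalues $y\pm d\rho$. On their orthogonal complement it has eigenvalue $1-x$. The corresponding eigenvalues of the adjacency matrix are $\pm d$ and 0, so

$$\frac1{y+d\rho}+\frac1{y-d\rho}=\frac2{1-x},\qquad\text{that is,}\qquad(d-1)x^2+x=d\rho^2 .$$

By part (1) the series for $x$, grouped by length, is therefore the Taylor series of

$$\frac{\{1+4d(d-1)\rho^2\}^{1/2}-1}{2(d-1)}.$$

This diverges when $\lambda>\frac12\{d/(d-1)\}^{1/2}$, and we have only to take $d$ large.

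## 3. Decomposable graphs and holes

A *hole* is a cycle of at least four distinct vertices which is an induced subgraph, and a graph without holes is *decomposable*. We shall see that the size of the multiplicities is governed by the holes.

Two positions of a walk $w$ which carry the same vertex are adjacent in $H_w$ and have the same other neighbours, so they cannot both lie on a hole. Thus each hole of $H_w$ yields a hole of the same length among the vertices of $w$.

3.1. *The rule for decomposable graphs.* Call a walk *complete* if its vertices are pairwise linked. Put $\kappa_0(w)=(-1)^{|w|}$ for complete walks and $\kappa_0(w)=0$ for the others.

Next, cut the sequence $w_0,\dots,w_n$ into disjoint consecutive complete pieces, working from the left and making each piece as long as possible. Let $e(w)$ be 1 if the last piece has a single term, and 0 otherwise. Define $\mu_0(w)=1$ for $n=0$, and

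$$\mu_0(w)=(-1)^n\{e(w)-e(w[1,n])\}\qquad\text{for }n\geqslant1.$$

The values of $\mu_0$ are 0, 1 and $-1$, and it equals 1 on walks of length one.

LEMMA 3. (i) *On any graph, $\kappa_0$ and $\mu_0$ satisfy the first equation in* (1), *and hence equation* (2).

(ii) *If the vertices of $w$ induce a decomposable graph, then $\kappa(w)=\kappa_0(w)$ and $\mu(w)=\mu_0(w)$.*

PROOF. (i) Write $e_b=e(w[b,n])$ and $e_{n+1}=0$, so that $\mu_0(w[b,n])=(-1)^{n-b}(e_b-e_{b+1})$ for $0\leqslant b\leqslant n$. If the first piece of $w$ ends at position $J$, the sum in question telescopes to $(-1)^n(e_0-e_{J+1})$. When $J<n$ this vanishes by the definition of the cutting. When $J=n\geqslant1$ both $e_0$ and $e_{J+1}$ are zero.

(ii) The hypothesis passes to subwalks. It is thus enough to treat $\kappa$, since (i) and Lemma 1 then give $\mu=\mu_0$ by induction on length. We may suppose that $n\geqslant2$ and that the ends of $w$ are linked. If $w$ is complete, Lemma 1 reduces to $\kappa(w)+\kappa(w[0,n-1])=0$, and so $\kappa(w)=(-1)^n$.

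Suppose that $w$ is not complete. The graph $H_w$ is decomposable, so by Dirac (1961) it has a vertex whose neighbours are pairwise adjacent. Since $H_w$ is not complete, this vertex has a non-neighbour $x$. Place the positions round a convex polygon. Its sides are edges of $H_w$, and $\kappa(w)$ is the signed count of the non-crossing sets of those diagonals which are edges of $H_w$. This description is unaffected by rotation, so we may take Dirac's vertex to be 0. Then $1<x<n$.

Given such a set $F$, let $a<x<b$ be the positions nearest to $x$ which are joined to 0 by a side or by a member of $F$. Both are neighbours of 0, so $(a,b)$ is a chord, and it is not $(0,n)$. A chord crossing $(a,b)$ either joins 0 to a position strictly between $a$ and $b$, or crosses one of $(0,a)$ and $(0,b)$. No such chord belongs to $F$. Inserting or deleting $(a,b)$ leaves $a$ and $b$ unchanged, and so pairs off the terms of $\kappa(w)$. Hence $\kappa(w)=0$.

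PROPOSITION 1. *If $\mathfrak G$ is decomposable, then $\mu=\mu_0$ and $\kappa=\kappa_0$, and* (PR) *holds with absolute convergence whenever $\lambda<1$. If $\mathfrak G$ is not decomposable, there is a $c>1$ such that $|\mu(w)|>c^{|w|}$ for arbitrarily long walks $w$.*

PROOF. The first part follows from Lemma 3 and the first paragraph of the proof of the theorem, since the $(g,h)$ entry of $|R|^n$ is at most $\lambda^n$.

For the second part take a hole of length $m\geqslant4$. Let $\mu_n$ and $\kappa_n$ be the values of $\mu$ and $\kappa$ on a walk which makes $n$ steps round it in one direction. By symmetry they do not depend on the starting point, so by Lemma 1 the series $M=\sum\mu_nt^n$ and $Q=\sum\kappa_nt^n$ satisfy $QM=1$. We shall show that $M$ is algebraic but not rational.

Let $M_j$ and $Q_j$ be the parts of these series with exponents congruent to $j$ modulo $m$. The ends of the walk are linked just when $n\equiv0,\pm1$. So Lemma 1(i) gives

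$$M_m=M_0=1,\qquad M_1=t,\qquad M_{m-1}=0,\qquad Q=Q_{-1}+Q_0+Q_1 .$$

Here $Q_0=1+\cdots$ and $Q_1=-t+\cdots$. With $p=-Q_0/Q_1$ and $q=-Q_{-1}/Q_1$, the equation $QM=1$ implies

$$M_{j-1}=pM_j+qM_{j+1},\qquad1\leqslant j\leqslant m-1 .$$

Put $z=q/p^2=-Q_1Q_{-1}/Q_0^2$, which is a series in $t^m$. Define polynomials by $u_0=u_1=1$ and $u_k(z)=u_{k-1}(z)+zu_{k-2}(z)$. Working down from $M_m=1$ and $M_{m-1}=0$, we find that $M_{m-2-k}=zp^{k+2}u_k(z)$ for $0\leqslant k\leqslant m-2$. In particular

$$1=zp^mu_{m-2}(z),\qquad t=zp^{m-1}u_{m-3}(z),$$

and eliminating $p$ gives

$$t^m=\phi(z),\qquad\text{where}\quad\phi(z)=\frac{z\,u_{m-3}(z)^m}{u_{m-2}(z)^{m-1}}.$$

Consecutive $u_k$ have no common root, $u_k(0)=1$, and $u_{m-2}$ is not constant. Thus $\phi$ has a pole of order at least $m-1$, and its degree exceeds one.

It follows that $z$, then $p$, and then $M$ are algebraic over $\mathbb C(t)$. Suppose that $M$ were rational. Then $Q$ would be rational, and so would each $Q_j$, being a linear combination of the series $Q(\omega t)$ with $\omega^m=1$. Hence $z=\psi(t^m)$ for a rational $\psi$, and $\phi\circ\psi$ would be the identity. This is impossible when $\phi$ has degree greater than one.

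Fatou (1906) proved that an algebraic power series with integer coefficients which converges in the open unit disc is rational. So $M$ has radius of convergence less than one, as required.

EXAMPLE 2. Let $\mathfrak G$ be the complete graph on $\{1,2,3,4\}$ with the edge $1-4$ removed. The walks from 1 to 4 with $\mu_0\neq0$ are those which stay in $\{2,3\}$ between their ends, and for these $\mu_0=(-1)^n$. Summing over them we recover the regression formula

$$\sigma_{14}=\frac{\rho_{12}\rho_{24}+\rho_{13}\rho_{34}-\rho_{23}(\rho_{12}\rho_{34}+\rho_{13}\rho_{24})}{1-\rho_{23}^2}.$$

Thus even for decomposable graphs a rule made of products of edge correlations must in general have infinitely many terms.

3.2. *Graphs without short holes.* The range of convergence is $\lambda\leqslant\frac12$ in general and includes $\lambda<1$ for decomposable graphs. The next result shows that the guaranteed range approaches the latter as the holes become long. We do not claim that its rate is best possible.

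PROPOSITION 2. *Suppose that $\mathfrak G$ has no hole of length less than $m$, where $m\geqslant4$. Let $0<y<1$ be such that $r=y-y^{m-1}/(1-y)$ is positive. Then $|\mu(w)|$ and $|\kappa(w)|$ are at most $r^{-|w|}/(1-y)$, and* (PR) *holds with absolute convergence when $\lambda<r$. In particular it does so when*

$$\lambda<1-\frac{2\log m+1}{m-1}.$$

PROOF. Fix $w$ and work in $H_w$, which also has no hole shorter than $m$. Let $\mathcal N$ be the space of strictly upper triangular matrices, indexed by $0,\dots,n$, which vanish at unlinked pairs. For $Y\in\mathcal N$ all walk sums are finite.

A walk of length between 2 and $m-2$ has too few vertices to contain a hole. If its ends are linked, then $\mu_0=\mu=0$ on it, by Lemmas 3 and 1. Hence

$$\pi W_{\mu_0}(Y)=I+Y+Z(Y),$$

where $Z(Y)\in\mathcal N$ involves only walks of length at least $m-1$. Since $|\mu_0|\leqslant1$, we have $\|Z(Y)\|\leqslant y^{m-1}/(1-y)$ whenever $\|Y\|\leqslant y$.

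Let $N\in\mathcal N$ have ones at the places $(a,a+1)$ and zeros elsewhere. The continuous map $Y\mapsto rN-Z(Y)$ sends the ball $\|Y\|\leqslant y$ of $\mathcal N$ into itself, so by Brouwer's theorem it has a fixed point $Y$. For this $Y$ put $S=W_{\mu_0}(Y)$. Then $\pi S=I+rN$, and by Lemma 3(i) the inverse $T=W_{\kappa_0}(Y)$ of $S$ vanishes at unlinked pairs.

Only one upper triangular matrix with unit diagonal has these two properties. Indeed $s_{ab}+t_{ab}=-\sum_{a<c<b}t_{ac}s_{cb}$ for $a<b$, and one of the two terms on the left is prescribed, so both are determined by induction on $b-a$. By Lemma 1 the matrix $W_\mu(rN)$ has both properties. Therefore $s_{0n}=\mu(w)r^n$ and $t_{0n}=\kappa(w)r^n$. As $\|S\|$ and $\|T\|$ are at most $1/(1-y)$, the bounds follow, and (PR) follows as in Proposition 1.

For the last assertion take $y=1-2\log m/(m-1)$, which lies in $(0,1)$. Then $y^{m-1}\leqslant m^{-2}$, and so $y^{m-1}/(1-y)<1/(m-1)$.

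## 4. Causal systems and covariance selection

4.1. *Path analysis.* A recursive causal graph has an undirected graph $\mathfrak G_x$ on its exogenous vertices, together with directed edges which point to endogenous vertices and form no cycle. Consider a non-singular Gaussian system, standardised to unit variances, which satisfies the equivalent Markov conditions of Kiiveri, Speed and Carlin (1984). Its exogenous correlation matrix is then Markov over $\mathfrak G_x$.

For a directed chain $c$, possibly of length zero, let $\beta^c$ be the product of the path regression coefficients on its edges. Wright's rule, in the form of their Proposition 3, states that for $i\neq j$

$$\sigma_{ij}=\sum_1\beta^c\beta^{c'}+\sum_2\beta^c\,\sigma_{gh}\,\beta^{c'}.$$

The first sum is over pairs of chains leading to $i$ and $j$ which start at the same vertex and are otherwise disjoint. The second is over disjoint chains from $g$ to $i$ and from $h$ to $j$, where $g$ and $h$ are any two exogenous vertices. Both sums are finite, so we may substitute from our theorem.

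PROPOSITION 3. *With the notation just introduced,*

$$\sigma_{ij}=\sum_1\beta^c\beta^{c'}+\sum_2\ \sum_{w:g\to h}\beta^c\,\mu(w)\rho^w\,\beta^{c'},$$

*where $w$ runs over the walks in $\mathfrak G_x$. The series converges absolutely if the value of $\lambda$ for $\mathfrak G_x$ is at most $\frac12$, or if $\mathfrak G_x$ is decomposable and $\lambda<1$. In all cases the formula holds in the sense of part* (2) *of the theorem.*

Every step traced in this rule is along an edge of the causal graph.

4.2. *Covariance selection.* When the maximum likelihood estimate exists in the Gaussian Markov model over $\mathfrak G$, it has the same variances and edge correlations as the sample (Dempster (1972)). Part (2) of the theorem, with $R$ taken from the sample, is therefore an explicit formula for the estimated correlation matrix on any graph. For weak correlations a few terms suffice, however many variables there are.

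To state this we need an approximation of the type introduced by Kikuchi (1951). For a non-empty complete set of vertices $C$, let $[\Sigma_C^{-1}]$ be the inverse of the corresponding submatrix, padded with zeros; it depends only on $R$. Put

$$\tilde K=\sum_Cc_C\,[\Sigma_C^{-1}],\qquad c_C=\sum_{C'\supseteq C}(-1)^{|C'\setminus C|},$$

where $C$ and $C'$ run over the non-empty complete sets.

PROPOSITION 4. *Let $\Sigma$ be as in the theorem, and suppose that $0<r=\|R\|<\frac12$.*

(i) *For $L\geqslant1$, omitting the walks of length at least $L$ from* (PR) *changes $\Sigma$ or $K$ by at most $(2r)^L$ in norm.*

(ii) *If $\mathfrak G$ has no hole of length less than $m$, where $m\geqslant4$, then $\|K-\tilde K\|\leqslant(2r)^{m-1}$.*

(iii) *If $\alpha=\max|\rho_{gh}|$, then $|\sigma_{gh}+k_{gh}|\leqslant\alpha r/(1-r)$ for all $g\neq h$.*

PROOF. Lemma 2, applied to $\Theta=|R|/(2r)$, shows that the sum of $|\mu(w)\rho^w|(2r)^{-|w|}$ over the walks of positive length from any vertex is at most 1. The same holds for $\kappa$, and (i) follows.

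The Neumann series gives $\Sigma_C^{-1}$ as the sum of $(-1)^{|w|}\rho^w$ over the walks within $C$. For a non-empty complete set $U$ we have $\sum_{C\supseteq U}c_C=1$, by inclusion and exclusion. So $\tilde K=W_{\kappa_0}(R)$. By Lemma 3, $\kappa(w)=\kappa_0(w)$ unless the vertices of $w$ contain a hole, and in that case $|w|\geqslant m-1$ and $\kappa_0(w)=0$. The estimate used for (i) now gives (ii).

Lastly, $\|K-I\|\leqslant s=r/(1-r)<1$ by Lemma 2. Let $A$ be the largest off-diagonal value of $|\sigma_{gh}|$. For $g\neq h$ the equation $K\Sigma=I$ reads

$$\sigma_{gh}+k_{gh}=-\sum_{x\neq h}(K-I)_{gx}\,\sigma_{xh},$$

and so $|\sigma_{gh}+k_{gh}|\leqslant sA$. At an unlinked pair $k_{gh}=0$ and $|\sigma_{gh}|\leqslant sA<A$. Hence $A=\alpha$, which proves (iii).

REMARKS. (i) The exponent in part (ii) cannot be raised if there is a hole of length $m$. A walk of $m-1$ steps round such a hole has $\kappa=1$ and $\kappa_0=0$, and no other walk between its ends gives the same monomial.

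(ii) In their study of the graphical lasso, Fattahi and Sojoudi (2019) use the formula for a tree as an approximation, with an error which decreases exponentially in the length of the shortest cycle. Under our condition on $r$, part (ii) allows triangles and depends only on the shortest hole. They also bound the correlations at non-edges by $\alpha^2$ times an unspecified constant depending on the graph. If the degrees are at most $d$ and $d\alpha<\frac12$, part (iii) gives the bound $2d\alpha^2$. The bipartite example in the proof of the theorem shows that this is sharp to within a factor of two as $\alpha\to0$.

## 5. Acknowledgements

The question treated here comes from the remarks surrounding Proposition 3 of Kiiveri, Speed and Carlin (1984). The idea of summing over non-crossing diagonals belongs to the Percus–Yevick theory, as explained in the Introduction. Signed counts of non-crossing chords have also been studied, for geometric polygons, by Wei *et al.* (2016). The use of the spectral radius of a matrix of absolute values to control a sum over walks follows Malioutov *et al.* (2006).
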